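\documentclass[reprint,aps,physrev]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\tran}{^{\mathsf{T}}}
\newcommand{\renyi}{R{\'e}nyi}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{\renyi\ and Jeffreys Information Bottlenecks for Gaussian Variables\\ beyond Linear Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The information bottleneck (IB) problem for Gaussian variables is solved by a noisy linear map. Its \renyi\ and Jeffreys versions have been solved within the same linear family, where their structural transitions coincide with the Shannon ones.
Here we optimize over all encoders.
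For a nonsingular Gaussian pair with $N$ correlated modes, we bound the loss from below by an explicit sum over modes and construct encoders that nearly attain the bound. At a fixed tradeoff parameter, with correlations bounded away from one, the gap is $O(1)$ for \renyi\ orders $0<q<1$, $O(\ln N)$ for $1<q\le2$, and $O(\sqrt N)$ for Jeffreys information. This gives the exact optimal loss per copy in the limit of many independent copies.
In that limit the transitions depend on the correlation measure and occur strictly earlier than in the Shannon case.
For Jeffreys information and for $q<1$ we locate the first transition exactly in every dimension.
We also show that, in every dimension, a nontrivial linear solution is strictly suboptimal for Jeffreys information and for each positive order $q\neq1$.
\end{abstract}
\maketitle

\section{Information Bottleneck}

A useful summary of data keeps what matters for a task and discards the rest. The information bottleneck (IB) method~\cite{tishby} turns this requirement into an optimization problem. Given data $X$, a target $Y$ and a measure of dependence $\Omega$, one seeks
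\begin{equation}\label{eq:ib}
\cL^*_\Omega(\beta)=\inf\nolimits_{Q_{T|X}}\;\Omega(T;X)-\beta\,\Omega(T;Y).
\end{equation}
The infimum runs over all stochastic encoders with $\Omega(T;X)<\infty$, and $\beta$ sets the value of relevant information against the cost of extracting it.

Few instances of Eq~\eqref{eq:ib} can be solved. The best known has Shannon information and Gaussian variables. There a noisy linear map is optimal among all encoders, as a consequence of the entropy power inequality~\cite{globerson,chechik}. An eigenmode of the normalized regression matrix $\Sigma_{X|Y}\Sigma_X^{-1}$ with eigenvalue $\lambda_i$ enters the representation at $\beta=1/(1-\lambda_i)$. For discrete variables, bottlenecks built from $f$-information, Arimoto information and \renyi\ entropy have also been studied, with closed forms in some binary cases~\cite{hsu,asoodeh,weng}.

Ngampruetikorn and Schwab~\cite{ns} extended the Gaussian solution to measures based on \renyi\ and Jeffreys divergences. They restricted the encoder to be linear, solved the stationarity conditions, and found the critical values $1/(1-\lambda_i)$ for every measure. The entropy power argument does not cover these measures, so the unrestricted problem remained open.

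Two other lines of work are close to ours. Hypercontractivity implies strong data processing inequalities for \renyi\ divergence~\cite{raginsky}, and Moore and Esposito~\cite[Prop~IV.1]{moore} obtain this implication by interpolation of norms. Such inequalities bound the first transition; we use a weighted form of the interpolation to reach larger $\beta$. For the Jeffreys case, Wu and Watanabe~\cite{ww} proved that Han's exponent~\cite{han} is optimal for testing against dependence, a problem that maximizes the reverse Kullback--Leibler (KL) half of Jeffreys information under a rate constraint. The sharp Gaussian transport inequality that controls this half is due to Bai, Wu and \"Ozg\"ur~\cite{bai}. In Eq~\eqref{eq:ib} both halves count, and both are also charged as a cost. Contraction of Jeffreys divergence has been studied for finite channels with both inputs free~\cite{yadav}, whereas here the source is fixed.

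In this work we determine $\cL^*_\Omega$ for Gaussian variables up to explicit errors, which are negligible per copy when the number of independent copies grows. The results cover Jeffreys information, all \renyi\ orders $q\in(0,1)\cup(1,2]$, and orders $q>2$ apart from one borderline case. In the limit of many copies, mode $i$ becomes active at
\begin{equation}\label{eq:thresholds}
\beta_c^{(i)}=
\begin{cases}
1 & \text{\renyi, } 0<q<1,\\[2pt]
1+\dfrac{\lambda_i}{q(1-\lambda_i)} & \text{\renyi, } q>1,\\[8pt]
\dfrac{1}{1-\lambda_i^2} & \text{Jeffreys.}
\end{cases}
\end{equation}
Each value is strictly below $1/(1-\lambda_i)$. Once a mode is active, the best linear encoder misses the optimum by an amount that grows at least linearly with the number of copies.

\section{Divergence-based correlation measures}

We use the measures of Ref~\cite{ns}. For $q\in(0,1)\cup(1,\infty)$, the \renyi\ information is
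\begin{equation}
I_q(T;X)=\frac{1}{q-1}\ln\int p_{TX}^{\,q}\,(p_Tp_X)^{1-q}.
\end{equation}
Here $p_{TX}$ and $p_Tp_X$ are the densities of $P_{TX}$ and $P_T\otimes P_X$ with respect to any common dominating measure. The Jeffreys information is $J=(I+L)/2$, where $I$ is Shannon information and
\begin{equation}
L(T;X)=\KL(P_T\otimes P_X\,\|\,P_{TX})
\end{equation}
is lautum information~\cite{palomar}. All of these obey the data processing inequality~\cite{vanerven}. Hence $\cL_\Omega^*=0$ for $\beta\le1$, and we assume $\beta>1$ throughout. The representation $T$ may take values in any standard Borel space.

\subsection{Gaussian variables}

Throughout, $X$ and $Y$ are jointly Gaussian, are not independent, and have a nonsingular joint covariance. Let $0<\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $\Sigma_{X|Y}\Sigma_X^{-1}$ that are smaller than one. In canonical coordinates,
\begin{equation}\label{eq:model}
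Y_i=\rho_iX_i+\sqrt{\lambda_i}\,Z_i,\qquad \rho_i=\sqrt{1-\lambda_i},
\end{equation}
with all $X_i$ and $Z_i$ independent and standard normal. The remaining coordinates can be dropped. Those of $Y$ are independent of everything else. Those of $X$ can be regarded as noise internal to the encoder, which preserves $\Omega(T;Y)$ and cannot increase $\Omega(T;X)$.

The signal-to-noise ratio of mode $i$ is $s_i=\rho_i^2/\lambda_i$, so that
\begin{equation}
1/\lambda_i=1+s_i,\qquad \rho_i/\lambda_i=\sqrt{s_i(1+s_i)}.
\end{equation}
We write $\gamma$ for the standard Gaussian measure and for its density, and $\|\cdot\|_p$ for the norm of $L^p(\gamma)$. The operator $\Pi f(y)=\E[f(X)\,|\,Y=y]$ is symmetric and is a contraction on each $L^p(\gamma)$, $p\ge1$. If $f_t$ is the density of $P_{X|T=t}$ relative to $\gamma$, then $\Pi f_t$ is that of $P_{Y|T=t}$. In this case
\begin{equation}\label{eq:norms}
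\begin{aligned}
e^{(q-1)I_q(T;X)}&=\E\|f_T\|_q^q,\\
e^{(q-1)I_q(T;Y)}&=\E\|\Pi f_T\|_q^q .
\end{aligned}
\end{equation}

\subsection{Linear encoders}

For jointly Gaussian vectors, $\Omega$ is the sum of $\phi_\Omega(m)$ over the squared canonical correlations $m$. With $\bar q=1-q$, the functions are~\cite{ns}
\begin{equation}\label{eq:phi}
\begin{aligned}
\phi_q(m)&=-\tfrac12\ln(1-m)+\tfrac{1}{2\bar q}\ln(1-\bar q^2m),\\
\phi_J(m)&=\tfrac12\,m/(1-m),
\end{aligned}
\end{equation}
where $\phi_q(m)=\infty$ if $\bar q^2m\ge1$. Let $\cL^\lin_\Omega$ be the infimum in Eq~\eqref{eq:ib} over encoders $T\,|\,X\sim N(AX,I)$, and set
\begin{equation}\label{eq:elllin}
\ell^\lin_\Omega(\lambda,\beta)=\min_{m}\;\phi_\Omega(m)-\beta\phi_\Omega\big((1-\lambda)m\big),
\end{equation}
with $m\in[0,1)$ and $\phi_\Omega(m)<\infty$. In the variable $m/(1-m)$, stationarity of Eq~\eqref{eq:elllin} is the mode equation of Ref~\cite{ns}. That solution is the global optimum of the linear family, but it does not solve Eq~\eqref{eq:ib} (see Appendix~\ref{app:linear} for the proof).

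\begin{theorem}\label{thm:linear}
Let $\Omega=J$, or $\Omega=I_q$ with $q\in(0,1)\cup(1,\infty)$. Then $\cL^\lin_\Omega=\sum_i\ell_\Omega^\lin(\lambda_i,\beta)$, and the $i$th term is nonzero exactly when $\beta>1/(1-\lambda_i)$. For every $N\ge1$ and every $\beta>1/(1-\lambda_1)$,
\begin{equation}
\cL^*_\Omega(\beta)<\cL^\lin_\Omega(\beta).
\end{equation}
\end{theorem}

\section{\renyi\ Information Bottleneck over all encoders}

\subsection{Orders above one}

Fix $q>1$ and define the level
\begin{equation}
s_*=\frac{1}{q(\beta-1)} .
\end{equation}
We call a mode \emph{active} if $s_i>s_*$, which is the condition $\beta>\beta_c^{(i)}$ of Eq~\eqref{eq:thresholds}. For an active mode we define, omitting the mode index,
\begin{equation}\label{eq:ab}
\begin{gathered}
b=\frac{1+qs_*}{1+qs},\qquad
a=\frac{s_*(1+s_*)}{s(1+s)\,b},\\
\kappa=(q-1)(1-b).
\end{gathered}
\end{equation}
Both $a$ and $b$ lie in $(0,1)$, since $s(1+s)/(1+qs)$ increases with $s$. The largest $\kappa$ is that of mode 1. When $\kappa<1$ we put $\sigma=1/(1-\kappa)$ and
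\begin{multline}\label{eq:ellq}
\ell_q(\lambda,\beta)=-\frac12\ln a+\frac{1}{2(q-1)}\Big[\beta q\ln\frac{1+s_*}{1+s}\\
-\beta\ln b-(\beta-1)\ln\sigma\Big].
\end{multline}
For an inactive mode we put $\ell_q=0$.

\begin{theorem}\label{thm:above}
Let $q>1$ and $\beta>1$. If no mode is active, then $\cL^*_q=0$. If mode 1 is active and $\kappa_1<1$, then $\ell_q<0$ on every active mode and
\begin{equation}\label{eq:mainq}
0\le\cL^*_q-\sum_i\ell_q(\lambda_i,\beta)
\le\Big(1+\frac{\beta}{q-1}\Big)(8+\ln v),
\end{equation}
where $v=\sum_{\mathrm{active}}\sigma_i^2$. If mode 1 is active and $\kappa_1>1$, then $\cL_q^*=-\infty$.
\end{theorem}

For $q\le2$, the range considered in Ref~\cite{ns}, we have $1-\kappa_i\ge b_i\ge\lambda_i/2$. The condition $\kappa_1<1$ is then automatic, and $v\le4N/\lambda_1^2$. We treat the case $\kappa_1>1$ in Appendix~\ref{app:binary}, and assume here that $\kappa_i<1$ on all active modes.

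Both bounds in Eq~\eqref{eq:mainq} come from one identity between Gaussian kernels. Introduce the exponents
\begin{equation}\label{eq:exponents}
q'=\frac{q}{q-1},\qquad \frac1p=1-\frac{1}{\beta q'},\qquad \tau=\frac{\beta-1}{\beta q},
\end{equation}
and the weight
\begin{equation}
w(x)=\prod_{\mathrm{active}}\sigma_i^{-1/2}e^{\kappa_ix_i^2/2}.
\end{equation}
Thus $w\gamma$ is a probability density, under which active mode $i$ has variance $\sigma_i$.

Let $G(x,y)$ be the following centered Gaussian density with independent modes. On an inactive mode it agrees with $p_{XY}$. On an active mode, $x_i$ has variance $a_i$, $y_i$ has variance $b_i$, and their correlation is $\sqrt{s_*/(1+s_*)}$. Writing $G_X$ and $G_Y$ for its marginals, we have (see Appendix~\ref{app:kernel})
\begin{equation}\label{eq:kernel}
\frac{p_{XY}(x,y)}{w(x)^\tau\gamma(x)^{1/p}\gamma(y)^{1/q'}}
=\frac{C\,G(x,y)}{G_X(x)^{1/p}G_Y(y)^{1/q'}},
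\end{equation}
with a constant $C$ given by
\begin{equation}\label{eq:C}
-\beta q'\ln C=\sum_i\ell_q(\lambda_i,\beta).
\end{equation}
Moreover, each side of Eq~\eqref{eq:kernel} depends on an active pair $(x_i,y_i)$ only through $y_i-\mu_ix_i$, where
\begin{equation}\label{eq:mu}
\mu_i=\frac{q\sqrt{s_i(1+s_i)}}{1+qs_i}.
\end{equation}

\subsection{Lower bound on the loss}

We use Nelson's hypercontractivity theorem~\cite{nelson} in its two-function form. If $(X_i,Y_i)$ are independent Gaussian pairs whose squared correlations are at most $(p-1)(q'-1)$, with $p,q'>1$, then for all $F,H\ge0$,
\begin{equation}
\E[F(X)H(Y)]\le\E[F(X)^p]^{1/p}\,\E[H(Y)^{q'}]^{1/q'}.
\end{equation}
Our exponents give $(p-1)(q'-1)=s_*/(1+s_*)$, so the theorem applies to $G$.

Take $F=fw^\tau(\gamma/G_X)^{1/p}$ and $H=g\,(\gamma/G_Y)^{1/q'}$ with $f,g\ge0$. Substitutions of this kind are standard for Gaussian kernels~\cite{lieb}. By Eq~\eqref{eq:kernel} we obtain $\E[f(X)g(Y)]\le C\|fw^\tau\|_p\|g\|_{q'}$ under $p_{XY}$, that is,
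\begin{equation}\label{eq:weighted}
\|\Pi f\|_q\le C\,\|fw^\tau\|_p .
\end{equation}
For a single active mode and $f=1$, this reads $1\le C\|w^\tau\|_p$. Since $0<\tau p<1$ and $w$ is not constant, Jensen's inequality gives $\|w^\tau\|_p<1$. Hence $C>1$, and $\ell_q<0$ on active modes.

Now let $I_q(T;X)<\infty$, so that the densities $f_t$ exist. We factor $f_tw^\tau=f_t^{1/\beta}(f_tw)^\tau f_t^{(q-1)\tau}$ and note that $1/p=1/(\beta q)+\tau+(q-1)\tau$. H\"older's inequality and $\|f_t\|_1=1$ turn Eq~\eqref{eq:weighted} into
\begin{equation}
\|\Pi f_t\|_q^q\le C^q\big(\|f_t\|_q^q\big)^{1/\beta}\,\|f_tw\|_1^{1-1/\beta}.
\end{equation}
Posteriors average to the prior, so $\E\|f_Tw\|_1=\|w\|_1=1$. Averaging over $T$, again with H\"older's inequality, yields
\begin{equation}
\E\|\Pi f_T\|_q^q\le C^q\big(\E\|f_T\|_q^q\big)^{1/\beta}.
\end{equation}
By Eqs~\eqref{eq:norms} and~\eqref{eq:C}, this is the left inequality in Eq~\eqref{eq:mainq}. With no active mode, $C=1$ and a constant encoder is optimal.

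\subsection{A matching encoder}

The H\"older step is nearly tight when $f_t$ and $w$ are nearly constant on the support of $f_t$. We therefore restrict Gaussian posteriors to thin level sets, much as in the method of types.

Let $U$ have law $\nu$, with independent components $U_i\sim N(0,\sigma_i-a_i)$ on active modes and $U_i=0$ on the others. Put
\begin{equation}
F_u(x)=\frac{G_X(x-u)}{\gamma(x)},\qquad H_u(y)=\frac{G_Y(y-\mu u)}{\gamma(y)},
\end{equation}
where $\mu u$ has components $\mu_iu_i$. Then $\int F_u\,\nu(du)=w$. The translation invariance of Eq~\eqref{eq:kernel} gives
\begin{multline}\label{eq:shifted}
p_{XY}(x,y)F_u(x)^{1/p}H_u(y)^{1/q'}\\
=C\,w(x)^\tau G(x-u,y-\mu u).
\end{multline}

Consider the auxiliary probability law $\mathbb Q(du,dx)=\nu(du)F_u(x)\gamma(dx)$. Up to additive constants, $\ln F_U(X)$ and $\ln w(X)$ are the sums over active modes of
\begin{equation*}
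\tfrac12X_i^2-\tfrac12(X_i-U_i)^2/a_i
\quad\text{and}\quad
\tfrac12\kappa_iX_i^2 .
\end{equation*}
Squares of centered, jointly Gaussian variables have nonnegative covariance, so each sum has variance at most $v$ under $\mathbb Q$. By Chebyshev's inequality, both lie within $2\sqrt v$ of their means with probability at least $1/2$. This region meets at most $(4\sqrt v+2)^2\le36v$ unit squares of the integer grid. With $\epsilon=1/(144v)$, one of these squares gives a set
\begin{equation}
\{(u,x):\lfloor\ln F_u(x)\rfloor=j,\ \lfloor\ln w(x)\rfloor=k\}
\end{equation}
of $\mathbb Q$-probability at least $2\epsilon$. Let $m(u)$ be its conditional probability given $U=u$. Remove the pairs with $m(u)<\epsilon$ and call the remaining set $B$. Then $\mathbb Q(B)\ge\epsilon$.

Our encoder reports a vector $u$ according to
\begin{equation}\label{eq:encoder}
Q_{T|X}(du\,|\,x)=e^{-k-2}F_u(x)\,1_B(u,x)\,\nu(du),
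\end{equation}
and otherwise reports an erasure symbol $*$. The mass in Eq~\eqref{eq:encoder} is at most $e^{-k-2}w(x)$, and it vanishes unless $w(x)<e^{k+1}$. It is therefore below $1/2$ for every $x$. The encoder is thus well defined, and $f_*\le2$. On the other outputs,
\begin{equation}\label{eq:posterior}
\begin{gathered}
P_T(du)=e^{-k-2}m(u)\,1_{m(u)\ge\epsilon}\,\nu(du),\\
f_u=F_u1_B/m(u)\le e^{j+1}/\epsilon .
\end{gathered}
\end{equation}

To estimate the relevant information, we test $\Pi f_u$ against $H_u^{1/q'}$, which has unit norm in $L^{q'}(\gamma)$. Using Eq~\eqref{eq:shifted} and integrating out $y$, we find
\begin{equation}
\|\Pi f_u\|_q\ge C\!\int\! F_u^{1-1/p}w^\tau f_u\,d\gamma
\ge Ce^{j/(\beta q')+\tau k}.
\end{equation}
Let $S_X$ and $S_Y$ be the contributions of $\{T\ne*\}$ to the two expectations in Eq~\eqref{eq:norms}. This event has probability $e^{-k-2}\mathbb Q(B)$, so
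\begin{equation}
\begin{aligned}
S_X&\le(e/\epsilon)^{q-1}e^{(q-1)j-k},\\
S_Y&\ge(\epsilon/e^2)\,C^q\,e^{[(q-1)j-k]/\beta}.
\end{aligned}
\end{equation}
The integers $j$ and $k$ cancel in the loss:
\begin{equation}\label{eq:SXSY}
\frac{\ln S_X-\beta\ln S_Y}{q-1}\le\sum_i\ell_q+\Big(1+\frac{\beta}{q-1}\Big)\ln\frac{e^2}{\epsilon}.
\end{equation}

If $S_X\ge1$, then $\E\|f_T\|_q^q\le S_X+2^{q-1}\le2^qS_X$. The loss of our encoder then exceeds the left side of Eq~\eqref{eq:SXSY} by at most $q'\ln2$. If $S_X<1$, the left side is positive because $S_Y\le S_X$, and the constant encoder has a smaller loss. Since $q'\le1+\beta/(q-1)$ and $2e^2/\epsilon<e^8v$, both cases give the right inequality in Eq~\eqref{eq:mainq}.

\subsection{Special cases}

As $q\downarrow1$, Eq~\eqref{eq:ellq} tends to the Shannon loss of an active mode~\cite{chechik},
\begin{equation}
\ell_1(\lambda,\beta)=\frac12\ln\frac{s}{s_*}-\frac\beta2\ln\frac{1+s}{1+s_*},\quad s_*=\frac1{\beta-1}.
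\end{equation}
At $q=2$ we have $\sigma=1/b$, and the formulas reduce to
\begin{equation}
\ell_2(\lambda,\beta)=\ell_1(\lambda,2\beta-1),\quad
\ell_2^\lin(\lambda,\beta)=2\ell_1(\lambda,\beta).
\end{equation}
For any $q>1$, taking $\beta=\beta_c^{(1)}$ gives
\begin{equation}\label{eq:sdpiq}
I_q(T;Y)\le\frac{qs_1}{1+qs_1}\,I_q(T;X).
\end{equation}
This is the constant supplied by unweighted hypercontractivity~\cite{raginsky,moore}. Applying Theorem~\ref{thm:above} just above $\beta_c^{(1)}$ shows that no smaller constant holds for all numbers of independent copies of $(X,Y)$.

\subsection{Orders below one}

For $q<1$ the data processing inequality is already nearly tight. We set $\ell_q(\lambda,\beta)=-(\beta-1)\phi_q(1-\lambda)$, so that $\sum_i\ell_q=-(\beta-1)I_q(X;Y)$.

\begin{theorem}\label{thm:below}
For $0<q<1$, $\beta>1$ and every $N\ge1$, we have $\cL_q^*<0$ and
\begin{equation}
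0\le\cL_q^*-\sum_i\ell_q(\lambda_i,\beta)\le\frac{\beta\ln2}{1-q}.
\end{equation}
\end{theorem}

The left inequality holds because $I_q(T;Y)$ is at most both $I_q(T;X)$ and $I_q(X;Y)$. For the right one, let $\delta=e^{-\bar qI_q(X;Y)}$. Erase the input with probability $\delta$, independently of $X$, and otherwise report $T=X$. The unerased part of $P_{TX}$ is singular to $P_T\otimes P_X$ and contributes nothing to the integral defining $I_q$. Thus
\begin{equation}
e^{-\bar qI_q(T;X)}=\delta,\quad
e^{-\bar qI_q(T;Y)}=\delta+(1-\delta)\delta\le2\delta,
\end{equation}
which gives the bound. Strict negativity is proved in Appendix~\ref{app:binary}.

\section{Jeffreys Information Bottleneck over all encoders}

We describe each mode by a parameter $z\in(0,s]$ and three functions,
\begin{align}
\iota_X(z)&=\frac12\ln\frac{s(1+s)}{z(1+z)},\\
\iota_Y(z)&=-\frac12\ln\big[\lambda+\lambda^2z(1+z)\big],\\
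\psi(z)&=s-z-\frac12\ln\frac{1+s}{1+z}.
\end{align}
All three vanish at $z=s$. The first two trace the Shannon IB frontier of the mode. The third is the Gaussian form of the exponent in Refs~\cite{han,ww}, and we claim no novelty for it. We define
\begin{equation}\label{eq:ellJ}
\ell_J(\lambda,\beta)=\frac12\min_{0<z\le s}\big[\iota_X-\beta\iota_Y-(\beta-1)\psi\big].
\end{equation}
The derivative of the bracket is
\begin{equation*}
\frac{(1+2z)\,\{(\beta-1)z[1+\lambda(1+z)^2]-1\}}{2z(1+z)\,[1+\lambda z(1+z)]}.
\end{equation*}
The minimizer is therefore the smaller of $s$ and the unique positive root of the cubic
\begin{equation}\label{eq:cubic}
(\beta-1)\,z\,[1+\lambda(1+z)^2]=1 .
\end{equation}
The root lies below $s$ exactly when $\beta>1/(1-\lambda^2)$. In that case we call the mode active, and $\ell_J<0$. Otherwise $\ell_J=0$.

\begin{theorem}\label{thm:jeffreys}
For $\beta>1$ and every $N\ge1$,
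\begin{equation}\label{eq:mainJ}
0\le\cL^*_J-\sum_i\ell_J(\lambda_i,\beta)\le4\beta\Big(\sum_{\mathrm{active}}\lambda_i^{-2}\Big)^{1/2}.
\end{equation}
Moreover, $\cL_J^*<0$ if and only if $\beta>1/(1-\lambda_1^2)$. Equivalently, every encoder satisfies
\begin{equation}\label{eq:sdpiJ}
J(T;Y)\le(1-\lambda_1^2)\,J(T;X),
\end{equation}
and the constant is the best possible.
\end{theorem}

Equation~\eqref{eq:sdpiJ} follows from the left inequality in Eq~\eqref{eq:mainJ}, and its sharpness is proved in Appendix~\ref{app:binary}. In both halves of the proof of Eq~\eqref{eq:mainJ} we use the abbreviations
\begin{equation}\label{eq:dc}
d=\frac{z(1+z)}{s(1+s)},\qquad c=\sqrt{\frac{z}{1+z}},
\end{equation}
for which $\iota_X=-\frac12\ln d$ and $\iota_Y=-\frac12\ln(\lambda+\rho^2d)$.

\subsection{Lower bound on the loss}

Let $J(T;X)<\infty$ and put $W_i=(T,X_1,\dots,X_{i-1})$. Define $z_i\in(0,s_i]$ by $d_i=e^{-2I(X_i;W_i)}$. The chain rule gives
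\begin{equation}\label{eq:J1}
I(T;X)=\sum_i\iota_X(z_i).
\end{equation}
We bound both halves of $J(T;Y)$ in terms of these same parameters.

Given $W_i$, the variable $Y_i$ is independent of $Y_1,\dots,Y_{i-1}$. Hence $I(T;Y)\le\sum_iI(Y_i;W_i)$. The conditional entropy power inequality~\cite{elgamal}, applied to Eq~\eqref{eq:model}, states that
\begin{equation*}
e^{2h(Y_i|W_i)}\ge\rho_i^2e^{2h(X_i|W_i)}+2\pi e\lambda_i,
\end{equation*}
where $h$ is differential entropy. Since $e^{2h(X_i|W_i)}=2\pi e\,d_i$, we obtain
\begin{equation}\label{eq:J2}
I(T;Y)\le\sum_i\iota_Y(z_i).
\end{equation}

For the lautum term we follow the coupling argument of Ref~\cite{bai}. Their Theorem~2.1, in one dimension, says the following. If $V$ has a density and finite variance, and $\xi$ is the nondecreasing function of $V$ that is standard normal, then $\E[\xi V]\ge e^{h(V)}/\sqrt{2\pi e}$.

Let $\xi_i$ be this function of $X_i$ for the conditional law given $W_i$. Jensen's inequality gives $\E[\xi_iX_i]\ge\sqrt{d_i}$. Each $\xi_i$ is independent of $W_i$, and $W_i$ determines $(T,\xi_1,\dots,\xi_{i-1})$. The vector $\xi$ is therefore standard normal and independent of $T$. With fresh standard normal $Z_i'$, set
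\begin{equation}
\tilde Y_i=c_i\xi_i+\sqrt{1-c_i^2}\,Z_i' .
\end{equation}
Then $(T,\tilde Y)$ has law $P_T\otimes P_Y$. Data processing and the KL formula for Gaussians yield
\begin{align}
L(T;Y)&\le\KL(P_{TX\tilde Y}\,\|\,P_{TXY})\nonumber\\
&=\sum_i\E\KL\big(N(c_i\xi_i,1-c_i^2)\,\|\,N(\rho_iX_i,\lambda_i)\big)\nonumber\\
&=\sum_i\Big[\frac12\ln\frac{1+z_i}{1+s_i}+s_i-\frac{c_i\rho_i}{\lambda_i}\E[\xi_iX_i]\Big]\nonumber\\
&\le\sum_i\psi(z_i),\label{eq:J3}
\end{align}
where the last step uses $c\rho\sqrt d/\lambda=z$.

Finally, $L(T;X)\ge L(T;Y)$, so twice the loss is at least
\begin{equation}
I(T;X)-\beta I(T;Y)-(\beta-1)L(T;Y).
\end{equation}
Substituting Eqs~\eqref{eq:J1}, \eqref{eq:J2} and~\eqref{eq:J3} proves the left inequality in Eq~\eqref{eq:mainJ}.

\subsection{A matching encoder}

We start from a linear encoder, which is tight in Eq~\eqref{eq:J2}, and modify it twice. Appending one integer makes Eq~\eqref{eq:J3} nearly tight. Occasionally replacing the output by an independent copy then brings $L(T;X)$ down to nearly $L(T;Y)$.

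The encoder uses only the active modes, and all vectors and sums below refer to them. We may assume there is at least one, so that $v=\sum_i\lambda_i^{-2}\ge1$. Let $z_i$ solve Eq~\eqref{eq:cubic}, and write $X_i=U_i+\sqrt{d_i}\,\xi_i$ with independent $U_i\sim N(0,1-d_i)$ and $\xi_i\sim N(0,1)$. Drawing $U$ from $P_{U|X}$ gives $I(U;X)=\sum_i\iota_X(z_i)$ and $I(U;Y)=\sum_i\iota_Y(z_i)$.

Let $\tilde p(y|x,u)$ be the product of the densities $N(c_i\xi_i,1-c_i^2)$, with $\xi_i=(x_i-u_i)/\sqrt{d_i}$. It satisfies
\begin{equation}\label{eq:marginal}
\int p(x|u)\,\tilde p(y|x,u)\,dx=\gamma(y).
\end{equation}
Since $c/[(1-c^2)\sqrt d]=\rho/\lambda$, the terms $x_iy_i$ cancel in the log-likelihood ratio:
\begin{equation}\label{eq:Gamma}
\Gamma\equiv\ln\frac{\tilde p(y|x,u)}{p(y|x)}=\Gamma_1(u,x)+\Gamma_2(u,y),
\end{equation}
where
\begin{align*}
\Gamma_1&=\frac12\sum_i\big(s_ix_i^2-z_i\xi_i^2\big),\\
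\Gamma_2&=\sum_i\Big[\frac12\ln\frac{1+z_i}{1+s_i}+\frac{s_i-z_i}{2}y_i^2-\frac{\rho_i}{\lambda_i}u_iy_i\Big].
\end{align*}
Under $P_{UX}\otimes P_Y$, the mean of $\Gamma$ is $\Psi=\sum_i\psi(z_i)>0$. Its two parts are uncorrelated, because $\E[\Gamma_2\,|\,U,X]$ is constant. Their variances obey
\begin{align*}
\Var\Gamma_1&\le\sum_i\tfrac12(s_i^2+z_i^2),\\
\Var\Gamma_2&\le\sum_i\big[\tfrac12(s_i-z_i)^2+s_i(1+s_i)\big].
\end{align*}
As $0<z_i\le s_i$, it follows that $\Var\Gamma_1\le v$ and $\Var\Gamma\le2v$.

Let $K=\lfloor\Gamma_1(U,X)\rfloor$ and $T_0=(U,K)$. The standard deviation of $K$ is at most $\sqrt v+\frac12$. Adding uniform noise on $[0,1]$ to $K$ and comparing with a Gaussian bounds its entropy:
\begin{equation}\label{eq:HK}
H(K)\le\tfrac12\ln\big[2\pi e(\Var K+\tfrac1{12})\big]\le2+\tfrac12\ln v\le2\sqrt v .
\end{equation}
On $\{K=k\}$, Eq~\eqref{eq:Gamma} gives $p(y|x)\le e^{-k-\Gamma_2}\tilde p(y|x,u)$. By Eq~\eqref{eq:marginal}, $p(k,y|u)\le e^{-k-\Gamma_2}\gamma(y)$. The density $g=p(y|u,k)/\gamma(y)$ of $P_{T_0Y}$ relative to $P_{T_0}\otimes P_Y$ therefore satisfies
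\begin{equation}\label{eq:g}
-\ln g\ge\Gamma-1+\ln p(K|U).
\end{equation}

Now set $\delta=e^{-\Psi}$. Our encoder reports $T=T_0$ with probability $1-\delta$. Otherwise it reports an independent copy of $T_0$, and it does not reveal which case occurred. The density of $P_{TX}$ relative to $P_T\otimes P_X$ is at least $\delta$, and $T$ is a randomized function of $T_0$. Hence
\begin{equation}\label{eq:A1}
L(T;X)\le\Psi,\qquad I(T;X)\le I(U;X)+H(K).
\end{equation}
Revealing the case would add at most $\ln2$ to the Shannon information, so
\begin{equation}\label{eq:A2}
\begin{aligned}
I(T;Y)&\ge(1-\delta)I(U;Y)-\ln2\\
&\ge I(U;Y)-e^{-1}-\ln2 .
\end{aligned}
\end{equation}
In the second line we used $\Psi e^{-\Psi}\le e^{-1}$ and $I(U;Y)\le\Psi$. The latter follows by integrating $-\iota_Y'\le-\psi'$ from $z$ to $s$; this inequality between derivatives reduces to $\lambda(1-z^2)\le1$.

For the lautum term, we take expectations under $P_{UX}\otimes P_Y$ and use Eq~\eqref{eq:g}:
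\begin{align}
L(T;Y)&=-\E\ln[(1-\delta)g+\delta]\nonumber\\
&\ge\E\min(-\ln g,\Psi)-\ln2\nonumber\\
&\ge\Psi-\E(\Psi-\Gamma)_+-1-H(K)-\ln2 .\label{eq:A3}
\end{align}
Here $\E(\Psi-\Gamma)_+=\frac12\E|\Gamma-\Psi|\le\sqrt{v/2}$. By Eqs~\eqref{eq:A1}--\eqref{eq:A3}, twice the loss exceeds $2\sum_i\ell_J$ by at most
\begin{equation*}
(1+\beta)H(K)+\beta\big(\sqrt{v/2}+1+e^{-1}+2\ln2\big).
\end{equation*}
By Eq~\eqref{eq:HK} this is at most $8\beta\sqrt v$, which completes the proof of Eq~\eqref{eq:mainJ}.

\section{Discussion \& Conclusion}

The bounds become exact when many samples are encoded together. Let $\cL^*_{\Omega,n}$ be the optimum for $n$ independent copies of $(X,Y)$. Theorems~\ref{thm:above}--\ref{thm:jeffreys} give
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}\frac1n\cL^*_{\Omega,n}(\beta)=\sum_i\ell_\Omega(\lambda_i,\beta),
\end{equation}
provided, for $q>2$, that $\kappa_i<1$ on the active modes. The $i$th term departs from zero at the critical value in Eq~\eqref{eq:thresholds}.

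Linear encoders achieve $\sum_i\ell^\lin_\Omega$ per copy, and $\ell_\Omega<\ell_\Omega^\lin$ on every mode with $\beta>\beta_c^{(i)}$. Indeed, if $\ell_\Omega^\lin=0$ this is the statement $\ell_\Omega<0$. Otherwise, applying our theorems to that mode alone gives $\ell_\Omega\le\cL_\Omega^*<\ell^\lin_\Omega$. The difference can be large. For $\lambda=1/2$, the order-two loss per mode at $\beta=4$ falls from about $-0.52$ to about $-0.99$. The Jeffreys loss at $\beta=8$ falls from $-1$ to about $-2.66$.

The common critical values found in Ref~\cite{ns} are thus a property of the linear family. So is the strong data processing constant $1-\lambda_1$. Over all encoders and in every dimension, the constant is $1$ for $q<1$ and $1-\lambda_1^2$ for Jeffreys information. For $q>1$ it tends to the value in Eq~\eqref{eq:sdpiq} as the number of copies grows.

Reference~\cite{ns} also suggests that generalized objectives could serve as proxies for the Shannon one. For $q>1$, such a proxy needs a restriction on the encoder. In Eq~\eqref{eq:encoder} applied to $n$ copies, $j=O(n)$, while $k$ is within $O(\sqrt n)$ of $\KL(w\gamma\,\|\,\gamma)$, a positive multiple of $n$. The encoder therefore erases its input except with exponentially small probability. By Eq~\eqref{eq:posterior} and $f_*\le1/P(T=*)$, its Shannon information $I(T;X)$ tends to zero. Yet it attains the optimal \renyi\ loss per copy.

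We have not found the exact minimizers at finite $N$, and we do not claim that the orders $\ln N$ and $\sqrt N$ of the errors are sharp. For $q>1$ and fixed $N$, we locate the first transition only between $\beta_c^{(1)}$ and $1/(1-\lambda_1)$. The borderline case $\kappa_1=1$, which requires $q>2$, is also left open.

\appendix

\section{Linear encoders\label{app:linear}}

Here we prove Theorem~\ref{thm:linear}. Let $D=\diag(\rho_i)$ and $\Lambda=\diag(\lambda_i)$.

\emph{Optimum of the linear family.}
The functions in Eq~\eqref{eq:phi} are power series with positive coefficients,
\begin{equation}
\phi_q(m)=\sum_{k\ge1}\frac{1-\bar q^{2k-1}}{2k}m^k,\quad
\phi_J(m)=\frac12\sum_{k\ge1}m^k .
\end{equation}
For a linear encoder, let $M$ be the covariance of $\E[X|T]$, with eigenvalues $1>m_1\ge\dots\ge m_N\ge0$. Then $\Omega(T;X)=\tr\phi(M)$ and $\Omega(T;Y)=\tr\phi(DMD)$.

Horn's inequality~\cite[Thm~IV.2.5]{bhatia} bounds the sum of any positive power of the singular values of a matrix product by the same sum for the products of the ordered singular values. Applied to $M^{1/2}D$, it gives $\tr(DMD)^k\le\sum_i(\rho_i^2m_i)^k$. The loss is therefore at least $\sum_i[\phi(m_i)-\beta\phi(\rho_i^2m_i)]$. Diagonal encoders realize this expression for any choice of the $m_i$.

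The minimum in Eq~\eqref{eq:elllin} is attained, because $\phi(m)$ diverges at its radius of convergence while $\phi(\rho^2m)$ stays finite. Positivity of the coefficients makes $\ln\phi'(m)$ strictly convex in $\ln m$. The ratio $\phi'(m)/\phi'(\rho^2m)$ thus increases strictly from one. The minimizer is unique, and it is nonzero exactly when $\beta\rho^2>1$.

\emph{Suboptimality.}
It remains to show that no linear encoder with $A\ne0$ and $\Omega(T;X)<\infty$ is a minimizer of Eq~\eqref{eq:ib}. Suppose one is. Write $f(t,x)=f_t(x)$ and $g=\Pi f$, with $\Pi$ acting on the second argument. The two information terms are increasing functions, with positive derivative, of $\int\Phi(f)$ and $\int\Phi(g)$. The integrals are with respect to $P_T\otimes\gamma$, and $\Phi(f)$ is $f^q/(q-1)$ or $(f-1)\ln f$.

Let $h_1(t)$ and $h_2(x)$ be bounded and compactly supported, with zero means under $P_T$ and $\gamma$. Since $f$ is continuous and positive, $|h_1h_2|\le c_0f$ for some $c_0$, and then $|h_1\Pi h_2|\le c_0g$. For small $|\varepsilon|$, the density $f+\varepsilon h_1h_2$ defines an encoder with the same marginals. The same bounds justify differentiating in $\varepsilon$ under the integrals. Stationarity says that, for a constant $c_1>0$, the smooth function
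\begin{equation}
\Theta(t,x)=\Phi'(f)-c_1\Pi[\Phi'(g)]
\end{equation}
is orthogonal to every such product $h_1h_2$. Letting $h_1$ and $h_2$ approach differences of point masses shows that $\Theta$ is a function of $t$ plus a function of $x$.

Put $r=q-1$ in the \renyi\ case and $r=-1$ in the Jeffreys case. Then $f^r\propto e^{R_1}$ and $\Pi(g^r)\propto e^{R_2}$ for quadratic forms $R_1,R_2$ in $(t,x)$. The function $\Theta$ is a linear combination of these two exponentials, with nonzero coefficients, plus a polynomial. The cross term of $R_1$ is $r\,t\tran Ax$. Choose an entry $A_{jk}\ne0$ and apply $\partial_{t_j}\partial_{x_k}$ to $\Theta$. This gives
\begin{equation}
\pi_1e^{R_1}+\pi_2e^{R_2}+\pi_0=0
\end{equation}
with polynomials $\pi_0,\pi_1,\pi_2$ and $\pi_1\ne0$. Exponentials of distinct quadratic forms are linearly independent over the polynomials, as one sees from their growth along a generic line. Since $R_1\neq0$, we must have $R_1=R_2$.

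We now compare the two forms at $t=0$. For a symmetric matrix $S>-I$, let $e_S(x)=\exp(-\frac12x\tran\Lambda^{-1/2}S\Lambda^{-1/2}x)$. Gaussian integration gives
\begin{equation}
\Pi e_S\propto e_{DS(I+S)^{-1}D}.
\end{equation}
We have $f(0,\cdot)\propto e_S$ with $S=\Lambda^{1/2}A\tran A\Lambda^{1/2}\ne0$. Thus $g(0,\cdot)\propto e_{S_1}$, where $S_1\ge0$ and, in operator norm, $\|S_1\|<\|S\|/(1+\|S\|)$. As $r\ge-1$, we have $rS_1>-I$, which also confirms that $\Pi(g^r)$ is finite. It follows that $\Pi(g^r)(0,\cdot)\propto e_{S_2}$ with
\begin{equation}
\|S_2\|\le\frac{|r|\,\|S_1\|}{1-\|S_1\|}<|r|\,\|S\| .
\end{equation}
But $R_1=R_2$ requires $S_2=rS$, a contradiction.

\section{The Gaussian kernel identity\label{app:kernel}}

Both sides of Eq~\eqref{eq:kernel} factor over modes, and an inactive mode contributes equal factors. For an active mode, each side is a constant times
\begin{equation*}
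\exp\big[-\tfrac12(\alpha_{xx}x^2-2\alpha_{xy}xy+\alpha_{yy}y^2)\big].
\end{equation*}
The definitions imply
\begin{equation}
\begin{gathered}
\frac1\beta=\frac{qs_*}{1+qs_*},\qquad 1+s_*-\frac1p=\frac{1+s_*}{\beta},\\
\tau\kappa=\frac{(q-1)s}{1+qs}-\frac1{\beta q'} .
\end{gathered}
\end{equation}
In each line below, the first expression is the coefficient on the left side of Eq~\eqref{eq:kernel} and the last is the coefficient on the right side:
\begin{align*}
\alpha_{xx}:&\quad 1+s-\frac1p+\tau\kappa=\frac{qs(1+s)}{1+qs}=\frac{1+s_*-1/p}{a},\\
\alpha_{xy}:&\quad \sqrt{s(1+s)}=\sqrt{\frac{s_*(1+s_*)}{ab}},\\
\alpha_{yy}:&\quad 1+s-\frac1{q'}=\frac{1+qs}{q}=\frac{1+s_*-1/q'}{b}.
\end{align*}
The quadratic forms agree. Since $\alpha_{xx}\alpha_{yy}=\alpha_{xy}^2$, they equal $\alpha_{yy}(y-\mu x)^2$ with $\mu$ as in Eq~\eqref{eq:mu}. Evaluating both sides at the origin gives this mode's factor in $C$,
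\begin{equation}
2\ln C_i=\ln\frac{1+s}{1+s_*}+\tau\ln\sigma+\frac{\ln a}{\beta q'}+\frac{\ln b}{q}.
\end{equation}
Multiplying by $-\beta q'/2$ yields Eq~\eqref{eq:ellq}, and hence Eq~\eqref{eq:C}.

\section{Binary encoders\label{app:binary}}

The remaining claims follow from binary encoders of mode 1, whose index we omit. Let $E=[u,u+1]$ with $u\to\infty$, and let $f_E=1_E/\gamma(E)$. We have $-\ln\gamma(E)=u^2/2+O(u)$. The kernel of $\Pi$ with respect to $\gamma$ is
\begin{equation}\label{eq:mehler}
\sqrt{1+s}\,\exp\Big[-\frac s2(x^2+y^2)+\sqrt{s(1+s)}\,xy\Big].
\end{equation}

\emph{Unbounded loss for $\kappa>1$.}
Here $q>2$. For $T=1_E(X)$ we have $(q-1)I_q(T;X)=(q-2)u^2/2+O(u)$. To bound $I_q(T;Y)$ from below, keep only $T=1$ and $y\in[\mu u,\mu u+1]$ in Eq~\eqref{eq:norms}. Equation~\eqref{eq:mehler} gives
\begin{equation}
(q-1)I_q(T;Y)\ge\Big[\frac{(q-1)qs}{1+qs}-1\Big]\frac{u^2}{2}-O(u).
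\end{equation}
By Eq~\eqref{eq:ab}, the loss is then at most
\begin{equation*}
\frac{(\beta-1)(1-\kappa)}{2(q-1)}\,u^2+O(u),
\end{equation*}
which tends to $-\infty$.

\emph{Rare messages.}
For the other two claims we use a standard device; see, e.g., Ref~\cite[App.~B]{pw}. Given a bounded density $f$ relative to $\gamma$, let $T=1$ with probability $\varepsilon f(X)$ and $T=0$ otherwise. The posterior density for $T=1$ is $f$. That for $T=0$ is uniformly $1+O(\varepsilon)$ and contributes $O(\varepsilon^2)$. As $\varepsilon\to0$,
\begin{equation}
\frac{\Omega(T;Y)}{\Omega(T;X)}\to\frac{\Delta(\Pi f)}{\Delta(f)},
\end{equation}
where $\Delta(f)=1-\int f^q\,d\gamma$ for $q<1$, and $\Delta(f)=\int(f-1)\ln f\,d\gamma$ for Jeffreys information.

\emph{First transition for $q<1$.}
Take $f=f_E$. Under both $f\gamma$ and $(\Pi f)\gamma$, the half-line $(\rho u/2,\infty)$ has probability tending to one, while its $\gamma$-measure tends to zero. Apply H\"older's inequality $\int_Vg^q\,d\gamma\le(\int_Vg\,d\gamma)^q\gamma(V)^{1-q}$ with $V$ equal to this half-line and to its complement. It shows that $\int f^qd\gamma$ and $\int(\Pi f)^qd\gamma$ tend to zero. The ratio tends to one, so $\cL^*_q<0$ for every $\beta>1$.

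\emph{First transition for Jeffreys information.}
Take $f=(1-\delta)f_E+\delta$ with $\delta=e^{-su^2/2}$. From $\delta\le f\le1/\gamma(E)$ we get
\begin{equation}
\Delta(f)\le(1+s)\,u^2/2+O(u).
\end{equation}
The law $(\Pi f)\gamma$ has mean at least $(1-\delta)\rho u$. The KL divergence of any law from $\gamma$ is at least half its squared mean, so
\begin{equation}
\int\Pi f\,\ln\Pi f\,d\gamma\ge(1-\delta)^2\rho^2u^2/2 .
\end{equation}
Equation~\eqref{eq:mehler} gives $\Pi f(y)\le\delta\,[1+\lambda^{-1/2}e^{\rho(u+1)|y|/\lambda}]$, and hence
\begin{equation}
-\int\ln\Pi f\,d\gamma\ge su^2/2-O(u).
\end{equation}
Together these estimates yield
\begin{equation}
\liminf_{u\to\infty}\frac{\Delta(\Pi f)}{\Delta(f)}\ge\frac{\rho^2+s}{1+s}=1-\lambda^2 .
\end{equation}
The constant in Eq~\eqref{eq:sdpiJ} is therefore sharp, and $\cL_J^*<0$ whenever $\beta>1/(1-\lambda_1^2)$.

\end{document}
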